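# Second-Order Minimax Discretization of a Continuous Distribution: One Moving Endpoint versus Several

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting the real line at $p$ sample quantiles gives a multinomial approximation whose expected $f$-divergence is $p/(2n)+O(n^{-2})$ for every continuous distribution. We ask how much the best choice of endpoints gains when the density is $\beta$-Hölder. Writing the minimax risk as $p/(2n)-d_n/n^2$, we find the order of $d_n$ for every $p$, every $\beta>0$ and every Hölder constant. With two or more endpoints it is always $n^{2\beta/(2\beta+1)}$, attained by correcting one endpoint from the data near its neighbour. For $1/2<\beta<1$, no single cell admits a uniform gain of this order. With one endpoint, $d_n$ stays at $\sqrt{n/\log n}$ throughout $1/2\le\beta<1$. At $\beta=1$ it is of order $n^{2/3}$ or $n^{1/2}$, depending on whether the Lipschitz constant is below an explicit threshold. As a consequence, the known second-order advantage of moving intervals over fixed intervals can be reversed.

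MSC(2020) *Subject Classification*: Primary 62G20; Secondary 62C20, 62G30

## 1 Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from an unknown continuous distribution function $F$, the mother distribution. Any $p$ endpoints turn $F$ into a multinomial distribution with $p+1$ cells. Sheena [13] studied two ways of estimating it.

In the *fixed interval method* the endpoints are given, $m=(m_0,\dots,m_p)$ is the vector of true cell probabilities, and $\hat m$ is its estimate. In the *moving interval method*, levels $0=\lambda_0<\lambda_1<\dots<\lambda_{p+1}=1$ are given, endpoints $\hat a_1\le\dots\le\hat a_p$ are computed from the sample, and
$$m_i=\lambda_{i+1}-\lambda_i,\qquad \hat m_i=F(\hat a_{i+1})-F(\hat a_i),\qquad \hat a_0=-\infty,\quad \hat a_{p+1}=\infty .$$
The respective risks $ED_I$ and $ED_P$ are the expectations of
$$D_f[m:\hat m]=\sum_{i=0}^p m_i f(\hat m_i/m_i).$$
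Here $f$ is smooth and convex on $(0,\infty)$, with $f(1)=f'(1)=0$, $f''(1)=1$ and $f(0)=f(0+)$. We assume that $f(x)$ is bounded by a power of $1/x$ near zero. This covers all $\alpha$-divergences and their symmetrizations.

With relative frequencies in the first method and order statistics of prescribed rank in the second, both risks are $p/(2n)+O(n^{-2})$. It is shown in [13] that, for symmetrized $\alpha$-divergences, the $n^{-2}$ term favours equiprobable moving intervals. That paper sets interpolated endpoints aside because their risk depends on $F$. We ask what is lost by insisting on a distribution-free risk, and whether the ranking of the methods survives when smoothness may be used.

Fix $J=[\delta,1-\delta]$, $\delta>0$, with $\lambda_1,\dots,\lambda_p$ in its interior. Let $\beta,L>0$ and $b=\lceil\beta\rceil-1$. The class $\mathcal F=\mathcal F(\beta,L)$ consists of the continuous $F$ whose quantile function $Q$ has a positive derivative on $J$, with $g=\log Q'$ satisfying
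$$|g^{(b)}(u)-g^{(b)}(v)|\le L|u-v|^{\beta-b},\qquad |g^{(j)}(u)|\le L\quad(1\le j\le b)$$
for $u,v\in J$. Since $g=-\log F'\circ Q$, this is a Hölder condition on the density that is free of location and scale. Define $d_n$ by
$$\inf_{\hat a}\ \sup_{F\in\mathcal F}ED_P=\frac p{2n}-\frac{d_n}{n^2},\tag{1}$$
where the infimum is over all rules, randomized or not. When $1\ll d_n\ll n$, the sample quantiles need about $2d_n/p$ more observations to reach this risk. That number is their deficiency in the sense of Hodges and Lehmann [8].

Reiss [11] and Falk [4] showed that a single sample quantile has unbounded deficiency relative to smoothed estimators when the density is sufficiently differentiable. (See [9] and [10] for later work on such variance reduction.) The improvement below for $p=1$, $\beta>1$ is a version of their phenomenon. For the distribution function, see Reiss [12] and the second-order minimax theory of Golubev and Levit [7], from which one would expect $d_n$ to have the order
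$$\rho_n=n^{2\beta/(2\beta+1)}.$$
In the opposite direction, the median loses information only of order $\sqrt n$ in the Laplace location model (Fisher [5], Akahira and Takeuchi [1]). Two of our priors start from that fact. All our risk lower bounds use the integration by parts behind the van Trees inequality (Gill and Levit [6]). We know of no published determination of the order of $d_n$, or of its dependence on the number of endpoints.

Section 2 gives the results for fixed and moving intervals and then compares them. The longer calculations are in the Appendix.

## 2 Main Result

Throughout, $n$ is large, $c$ and $C$ are positive constants independent of $n$ and $F$, and order symbols are uniform in $F$. A quantity or a probability is *negligible* if it is $O(n^{-q})$ for every $q$. When $p=1$ we write $\lambda=\lambda_1$.

We first reduce the divergence to a quadratic form. With $z_0=z_{p+1}=0$, let
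$$\Phi(z)=\sum_{i=0}^p m_if\Bigl(1+\frac{z_{i+1}-z_i}{m_i}\Bigr)$$
on the simplex of those $z\in\mathbb R^p$ for which all arguments of $f$ are nonnegative. Let $\Phi_3$ be its cubic Taylor polynomial at $0$. Its Hessian $H$ at $0$ is positive definite and tridiagonal, with $H_{ii}=m_{i-1}^{-1}+m_i^{-1}$ and $H_{i,i+1}=-m_i^{-1}$.

**Lemma 1.** *There is $\epsilon_0>0$ such that, for all $y,z$ in the simplex,*
$$\Phi(y)\ge\Phi_3(z)+z^\top H(y-z)+c|y-z|^2-C|z|^4,\tag{2}$$
$$\Phi(y)\le\Phi_3(z)+z^\top H(y-z)+C|y-z|^2+C|z|^4+\Phi(y)1_{\{|y|>\epsilon_0\}}.\tag{3}$$
*The constants are uniform when the $m_i$ are bounded away from zero.*

The proof is in the Appendix. We apply the lemma with $z$ equal to the error $Z$ of the basic estimator, either a relative frequency or a vector of uniform order statistics of ranks $n\lambda_i+O(1)$. The binomial and Dirichlet moments, computed in the proofs of Theorems 1 and 2 of [13], give
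$$E\Phi_3(Z)=\frac p{2n}+O(n^{-2}),\qquad E|Z|^4=O(n^{-2}).\tag{4}$$

When bounding a risk from above, we extend $g$ from $J$ to $\mathbb R$. For $\beta\le1$ we extend it by constants, and for $\beta>1$ so that $g-g(\lambda_1)$ has bounded Hölder norm. We then redefine $Q$ outside $J$ to match. For the rules below, this changes the loss only on a negligible event, and the loss has a bounded second moment. The risk therefore changes negligibly.

### 2.1 Fixed Intervals

For the comparison we need only $p=1$ and $\beta\le1$. Let $a$ be the endpoint. Let $J_0$ be a closed interval in the interior of $J$, with $\lambda$ in its interior, and put $\mathcal F_a=\{F\in\mathcal F:F(a)\in J_0\}$.

Let $\nu=\#\{j:X_j\le a\}$ and $r=\lfloor\rho_n\rfloor$. Let $x_+$ and $x_-$ be the distances from $a$ to the $r$-th nearest observation on its right and on its left. Put $S=r\log(x_+/x_-)$, or $S=0$ if either observation does not exist. We estimate $m_0=F(a)$ by the point of $J$ nearest to $(\nu-\tau S)/n$.

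The order in the next theorem is the one familiar from smoothing the empirical distribution function. We prove it because our class and loss are different.

**Theorem 1.** *Let $p=1$ and $\beta\le1$. For a sufficiently small constant $\tau>0$,*
$$\sup_{F\in\mathcal F_a}ED_I\le\frac1{2n}-\frac{c\rho_n}{n^2}.$$

–*Proof*–

Put $u=F(a)$, $y_\pm=|F(a\pm x_\pm)-u|$ and $h_\pm(y)=\log|Q(u\pm y)-Q(u)|$. Outside a negligible event, $S=S_+-S_-+S_0$, where
$$S_\pm=r\{h_\pm(y_\pm)-h_\pm(r/n)\},\qquad S_0=r\{h_+(r/n)-h_-(r/n)\}.$$
We set $S_\pm=0$ when $y_\pm$ does not exist. The term $S_0$ is nonrandom, and $|S_0|\le2Lr(r/n)^\beta\le2L\sqrt r$.

The oscillation of $g$ is at most $L$, so $e^{-L}\le yh_\pm'(y)\le e^L$. Thus $S_\pm$ equals $r\log(ny_\pm/r)$ times a factor in $[e^{-L},e^L]$. On its range, $y_\pm$ has the Beta$(r,n+1-r)$ density. Hence $\|S\|_q\le C_q\sqrt r$ for every $q$, and the projection onto $J$ has negligible effect.

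Given $y_+$, or given $y_-$, the remaining $n-r$ points are uniform on the rest of the probability scale. Therefore
$$E[\nu-nu\mid y_+]=\frac{u(ny_+-r)}{1-y_+},\qquad E[\nu-nu\mid y_-]=-\frac{(1-u)(ny_--r)}{1-y_-}.$$
The variable $(ny_\pm-r)\log(ny_\pm/r)$ is nonnegative, and it exceeds a positive constant with probability bounded away from zero. It follows that $E[(\nu-nu)S]\ge cr$. Now (3) and (4) give
$$ED_I\le\frac1{2n}+\frac{-c\tau r+C\tau^2r+C}{n^2},$$
and it suffices to take $\tau$ small. *Q.E.D.*

### 2.2 Moving Intervals

**Theorem 2.** *If $p\ge2$, then $d_n\asymp n^{2\beta/(2\beta+1)}$ for all $\beta,L>0$. If $p=1$ and $L^*=1/\{2\lambda(1-\lambda)\}$, then*
$$d_n\asymp\begin{cases}
n^{2\beta/(2\beta+1)}&\text{if }0<\beta<1/2,\\
\sqrt{n/\log n}&\text{if }1/2\le\beta<1,\\
n^{1/2}&\text{if }\beta=1,\ L\ge L^*,\\
n^{2/3}&\text{if }\beta=1,\ L<L^*,\\
n^{2\beta/(2\beta+1)}&\text{if }\beta>1.
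\end{cases}$$

–*Proof*–

Let $N=n+1$, $k_i=\lfloor N\lambda_i\rfloor$ and $U_j=F(X_{(j)})$. For any rule put
$$Z_i=U_{k_i}-\lambda_i,\qquad T_i=F(\hat a_i)-U_{k_i}\qquad(1\le i\le p),$$
with both equal to $0$ for $i=0,p+1$. The loss is $\Phi(Z+T)$.

*A rule attaining the stated order.* Let $r$ be the claimed order of $d_n$ multiplied by a small constant. In every case $n^c\le r\le\rho_n$. Put $r_0=\lfloor r^{3/4}\rfloor$.

We need an odd kernel $K$. For $\beta=1$, take any nonzero smooth odd function that is supported in $1\le|x|\le2$ and nonnegative for $x>0$. For $\beta\ne1$, take
$$K(x)=\int_1^2\zeta^{(2s)}(\omega)\sin(\omega x)\,d\omega,\tag{5}$$
where $\zeta\ge0$ is a nonzero smooth function supported in $(1,2)$ and $s$ is a large integer. This kernel has $\int_0^\infty K=(2s)!\int\zeta(\omega)\omega^{-2s-1}d\omega>0$.

Let $\epsilon_1>0$ be less than half of every $m_i$ and less than half the distance from $\{\lambda_1,\lambda_p\}$ to the ends of $J$. Put $w_j=K(j/r)$ for $r_0<|j|\le\epsilon_1n$, and $w_j=0$ otherwise. Then $\sum w_j=0$ and $\kappa:=\sum_{j>0}w_j\asymp r$. With $l=\min(p,2)$, define
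$$S=\sum_jw_j\log\bigl(X_{(k_l+j+1)}-X_{(k_l+j)}\bigr).\tag{6}$$
For a constant $|\tau|\le1$, truncate $\tau S$ to $[-r_0,r_0]$. Round the result at random to an adjacent integer $R$, preserving the mean, as is done for the ranks in [13]. The rule is
$$\hat a_1=X_{(k_1+R)},\qquad \hat a_i=X_{(k_i)}\quad(i\ge2).$$
For $p\ge2$ it moves the *first* endpoint according to the spacings near the *second*.

The Appendix shows that
$$n^2ET_1^2\le C(\tau^2r+1),\tag{7}$$
$$n^2E[(HZ)_1T_1]=\begin{cases}\tau\kappa/m_1+o(r)&(p\ge2),\\-\tau H_{11}(\kappa-\Gamma)+o(r)&(p=1),\end{cases}\tag{8}$$
where $\Gamma$ is a number depending on $F$ such that
$$|\Gamma|\le\begin{cases}o(r)&(\beta>1),\\ \kappa\{\min(L/L^*,\,Cr/\sqrt n)+o(1)\}&(\beta=1),\\ C(1+n^3e^{-cn/r^2})&(\beta<1).\end{cases}\tag{9}$$
Our choice of $r$ gives $|\Gamma|\le(1-c)\kappa$ in every case with $p=1$.

Each $\hat m_i$ is at least a fixed sum of $cn$ or more uniform spacings, so its negative moments are bounded. Thus the loss has a bounded second moment, and the last term of (3) has negligible expectation. Take $\tau<0$ for $p\ge2$ and $\tau>0$ for $p=1$. By (3), (4), (7) and (8),
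$$ED_P\le\frac p{2n}+\frac{-c|\tau|r+C\tau^2r+o(r)}{n^2}.$$
For small $|\tau|$ this yields $d_n\ge cr$.

*No rule does better.* Suppose that $d\ge1$ and that, under some prior on $\mathcal F$, every rule satisfies
$$n|E[Z_jT_i]|\le C\sqrt d\,\|T_i\|_2\qquad(1\le i,j\le p).\tag{10}$$
Expectations now include the prior. By (2) and (4), the Bayes risk of every rule is at least
$$\frac p{2n}-\frac{C\sqrt d}n\|T\|_2+c\|T\|_2^2-\frac C{n^2}\ \ge\ \frac p{2n}-\frac{C'd}{n^2}.$$
Hence $d_n\le C'd$. The Appendix constructs priors satisfying (10) with
$$d=\rho_n\quad\text{for all }p,\beta,L,\tag{11}$$
$$d=\sqrt n\quad\text{for }p=1,\ \beta=1,\ L\ge L^*,\tag{12}$$
$$d=\sqrt{n/\log n}\quad\text{for }p=1,\ \beta<1.\tag{13}$$
These cover all cases. *Q.E.D.*

Three comments may help in reading the theorem.

1. A correction computed near $X_{(k_1)}$ has a bias that depends on where $X_{(k_1)}$ fell. The term $\Gamma$ measures the correlation of this bias with $Z_1$, and it can cancel the gain. A second endpoint removes the obstacle. Since $H$ is the inverse of the limiting covariance of $\sqrt nZ$, the factor $(HZ)_1$ in (8) is asymptotically uncorrelated with $Z_2$.
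2. The number $2L^*$ is the jump in the slope of $g$ for the asymmetric Laplace law, in whose location family the sample $\lambda$-quantile is the maximum likelihood estimator. The order drops from $n^{2/3}$ to $n^{1/2}$ exactly when the class has room for this corner.
3. The theorem determines orders and not constants. The rule uses knowledge of $\beta$ and $L$.

For $p\ge2$ and $1/2<\beta<1$, the gain $d_n/n^2$ is much larger than $n^{-3/2}$. No individual cell has a uniform gain of this size.

**Theorem 3.** *Let $\beta<1$, and consider any sequence of rules with $\sup_{\mathcal F}ED_P=O(1/n)$. For each $0\le i\le p$,*
$$\sup_{F\in\mathcal F}E(\hat m_i-m_i)^2\ge\frac{m_i(1-m_i)}n-O(n^{-3/2}).$$

–*Proof*–

Write $\hat m_i-m_i=Z^\circ+T^\circ$, where $Z^\circ=Z_{i+1}-Z_i$ and $T^\circ=T_{i+1}-T_i$. The Appendix gives a prior on $\mathcal F$ under which
$$n|E[Z^\circ T^\circ]|\le Cn^{1/4}\|T^\circ\|_2+C\|T\|_2.\tag{14}$$
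Inequality (2) with $z=0$ gives $\Phi(y)\ge c|y|^2$, so $\|T\|_2=O(n^{-1/2})$. Also $E(Z^\circ)^2=m_i(1-m_i)/n+O(n^{-2})$. Expand $E(Z^\circ+T^\circ)^2$ and minimize the resulting bound over $\|T^\circ\|_2$. *Q.E.D.*

For the $\chi^2$-divergence the risk is exactly $\sum_iE(\hat m_i-m_i)^2/(2m_i)$. The sum can thus be improved uniformly by a larger order than any of its terms.

### 2.3 Comparison of two methods

**Theorem 4.** *Let $p=1$. Suppose that $1/2\le\beta<1$, or that $\beta=1$ and $L\ge L^*$. Then the fixed interval estimator of Theorem 1 satisfies*
$$\sup_{F\in\mathcal F_a}ED_I\ \le\ \inf_{\hat a}\sup_{F\in\mathcal F_a}ED_P-\frac{c\rho_n}{n^2}.$$

–*Proof*–

The priors for (12) and (13) can be chosen so that $F(\lambda)$ is arbitrarily close to $\lambda$ on their supports; see the Appendix. After translation by $a-\lambda$, they are supported in $\mathcal F_a$. The minimax risk on the right is therefore at least $1/(2n)-Cd/n^2$, with $d$ from (12) or (13). In both cases $d=o(\rho_n)$, and Theorem 1 finishes the proof. *Q.E.D.*

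For the basic estimators, the comparison in [13] favours moving intervals at order $n^{-2}$. On the classes of Theorem 4, a corrected fixed interval estimator has smaller worst-case risk than every moving interval rule, by a margin of order at least $n^{-3/2}$. By Theorem 2, the obstruction responsible for this reversal disappears with a second endpoint.

## 3 Appendix

–*Proof of Lemma 1*–

Choose $\epsilon_0$ so that the closed ball of radius $2\epsilon_0$ lies in the interior of the simplex and the Hessian of $\Phi$ is between $H/2$ and $2H$ there. Let $|z|\le\epsilon_0$. A fixed initial fraction of the segment from $z$ to any $y$ lies in this ball. By convexity along the rest of the segment,
$$\Phi(y)-\Phi(z)-\nabla\Phi(z)^\top(y-z)\ge c|y-z|^2.$$
If also $|y|\le\epsilon_0$, the left side is at most $C|y-z|^2$. Substitute $\Phi(z)=\Phi_3(z)+O(|z|^4)$ and $\nabla\Phi(z)=Hz+O(|z|^2)$, and apply Young's inequality to $|z|^2|y-z|$.

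In the remaining case of (2), $|z|^4$ is bounded away from zero. In the remaining cases of (3), so is $|z|^4+|y-z|^2$. Since $\Phi\ge0$ and the polynomial terms are bounded, it is enough to enlarge $C$. *Q.E.D.*

–*Proof of (7), (8)*–

Put $k=k_1$, $u_j=j/N$ and $D_j=U_{j+1}-U_j$ for $0\le j\le n$, where $U_0=0$ and $U_N=1$. Let
$$G_j=\log\int_0^1e^{g(U_j+xD_j)}dx .$$
Then $S=S'+S''$ with $S'=\sum w_j\log D_{k_l+j}$ and $S''=\sum w_jG_{k_l+j}$. As $\sum w_j=0$, we may assume $g(\lambda_l)=0$.

The kernel (5) is a Schwartz function with $|K(x)|\le C|x|^{2s}$. For large $s$ it follows that
$$\sum_{j\in\mathbb Z}|K(j/r)-w_j|\,(1+|j|/n)^b=O(n^{-2}).\tag{15}$$
Its Fourier transform is supported in $1\le|\omega|\le2$. Poisson summation therefore gives $\sum_jj^iK(j/r)=0$ for all integers $i\ge0$.

*Step 1: $\|S\|_q\le C_q\sqrt r$ for every $q$.* Write $D_j=\xi_j/\sum_i\xi_i$ with independent standard exponential variables $\xi_j$. Then
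$$S'=\sum_jw_j(\log\xi_{k_l+j}-E\log\xi_0),$$
and the Marcinkiewicz–Zygmund inequality gives $\|S'\|_q\le C_q\sqrt r$.

For $\beta\le1$ and $j\neq0$ we have $\|G_{k_l+j}-g(U_{k_l})\|_q\le C_q(|j|/n)^\beta$. Hence $\|S''\|_q\le C_qr(r/n)^\beta\le C_q\sqrt r$.

For $\beta>1$, replace $G_{k_l+j}$ by $g(U_{k_l}+j/N)$. Each error is $O(\sqrt{|j|}/n)$ in $L^q$, so the total is $O(r^{3/2}/n)$. Expand $g$ about $U_{k_l}$ to degree $b$. The polynomial part contributes $O(n^{-2})$ by (15), and the remainder contributes $O(r(r/n)^\beta)$. All these terms are $O(\sqrt r)$.

*Step 2: conditioning.* Let $\mathcal G$ be generated by the randomization and by the $U_j$ with $|j-k|\ge r_0$. Both $R$ and $\bar D=(U_{k+r_0}-U_{k-r_0})/(2r_0)$ are $\mathcal G$-measurable. Put $V=(HZ)_1$. Given $\mathcal G$, the $2r_0$ spacings of this block form a multiple of a uniform Dirichlet vector. Hence
$$E[T_1\mid\mathcal G]=R\bar D,\qquad E[T_1^2\mid\mathcal G]\le2R^2\bar D^2,\qquad \operatorname{Var}(V\mid\mathcal G)\le Cr_0\bar D^2 .$$
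Together with Step 1, this proves (7). Since $r_0/\sqrt r$ grows like a power of $n$, the truncation of $\tau S$ has negligible effect. By the Cauchy–Schwarz inequality and the unbiased rounding,
$$n^2E[VT_1]=\tau n^2E[V\bar DS]+O(\sqrt{r_0r}).\tag{16}$$

*Step 3: the contribution of $S'$.* We have $V=\sum_iv_iD_i$, where $v_i=1/m_0$ for $i<k_1$, $v_i=-1/m_1$ for $k_1\le i<k_2$, and $v_i=0$ otherwise. Here $k_2=N$ if $p=1$.

The sum $\sum\xi_i$ is independent of $(D_i)$ and has second moment $N(N+1)$. The mean $\bar\xi$ of the $\xi_i$ in the block is independent of those occurring in $S'$. Since $\operatorname{Cov}(\xi_0,\log\xi_0)=1$,
$$N(N+1)E[V\bar DS']=E\Bigl[\Bigl(\sum_iv_i\xi_i\Bigr)\bar\xi S'\Bigr]=\sum_jw_jv_{k_l+j}=\begin{cases}\kappa/m_1&(p\ge2),\\-H_{11}\kappa&(p=1).\end{cases}\tag{17}$$

*Step 4: the contribution of $S''$.* Let $\Lambda$ be the piecewise linear function with knots at the $\lambda_i$, equal to $1$ at $\lambda_1$ and to $0$ at the other knots. Then
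$$N^{-1}\sum_{i<j}v_i=\Lambda(u_j)+O(1/n),\qquad N^{-1}\sum_{i>j}v_i=-\Lambda(u_j)+O(1/n).$$
Let $G_j$ occur in $S''$. Put $e_j=U_j-u_j$, and write $E_j$ for expectation given $(U_j,U_{j+1})$. The spacings on the two sides of $D_j$ are then independent scaled Dirichlet vectors, and
$$NE_jD_i=1+\frac{e_j}{u_j}\quad(i<j),\qquad NE_jD_i=1-\frac{e_j}{1-u_j}+O(D_j+n^{-1})\quad(i>j).$$
Their conditional variances are $O(n^{-2})$ and their conditional covariances are $O(n^{-3})$. So the conditional covariance of $V$ and $\bar D$ is $O(n^{-2})$, and
$$NE_j[V\bar D]=\frac{\Lambda(u_j)}{u_j(1-u_j)}e_j+O(n^{-1}+D_j+e_j^2).$$
The remainder is $O(1/n)$ in $L^2$. With $\gamma_j=NE[e_jG_j]$ we obtain
$$N^2E[V\bar DG_j]=\frac{\Lambda(u_j)}{u_j(1-u_j)}\gamma_j+O(\|G_j\|_2).$$

Let $\beta'=\min(\beta,1)$. From $\|G_j-g(u_j)\|_2\le Cn^{-\beta'/2}$ and $Ee_j=0$ we get
$$|\gamma_j|\le Cn^{(1-\beta')/2},\qquad \sum_j|w_j|\,\|G_{k_l+j}\|_2=o(r).$$
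In the weighted sum, replace the coefficient of $\gamma_j$ by its value at $\lambda_l$. The total error is $O(r\cdot(r/n)\,n^{(1-\beta')/2})$. This is $o(r)$ because $1/(2\beta+1)>(1-\beta')/2$. Thus
$$N^2E[V\bar DS'']=\frac{\Lambda(\lambda_l)}{\lambda_l(1-\lambda_l)}\Gamma+o(r),\qquad \Gamma:=\sum_jw_j\gamma_{k_l+j}.\tag{18}$$
The coefficient of $\Gamma$ is $0$ for $p\ge2$ and $H_{11}$ for $p=1$.

Both $E[V\bar DS']$ and $E[V\bar DS'']$ are $O(\sqrt r\,n^{-3/2})$, so the factors $n^2$, $N^2$ and $N(N+1)$ are interchangeable. Combining (16)–(18) proves (8). *Q.E.D.*

–*Proof of (9)*–

For $\beta\ge1$ we have $G_j=g(U_j)+O(D_j)$. Integration by parts against the Beta$(j,N-j)$ density gives
$$\gamma_j=E[U_j(1-U_j)g'(U_j)]+O(n^{-1/2}).\tag{19}$$

If $\beta>1$, then $\gamma_{k+j}$ differs from $\lambda(1-\lambda)g'(\lambda)$ by $O\bigl((|j|/n+n^{-1/2})^{\min(\beta-1,1)}\bigr)$. The constant term cancels in $\Gamma$, so $\Gamma=o(r)$.

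If $\beta=1$, then $\sum|w_j|=2\kappa$ and only $|j|\le2r$ occur. By (19), $|\gamma_{k+j}|\le L\lambda(1-\lambda)+o(1)$, which gives the bound with $L/L^*$. The ratio of the densities of $U_{j+1}$ and $U_j$ at $u$ is $(n-j)u/\{j(1-u)\}$. Their total variation distance is therefore $O(n^{-1/2})$ for $u_j\in J$. By (19) again, $|\gamma_{k+j}-\gamma_{k-j}|\le C|j|/\sqrt n$, which gives the other bound.

If $\beta<1$, put $\tilde\gamma_j=NE[e_jG_j1_{\{U_j,U_{j+1}\in J\}}]$ for $1\le j<n$, and $\tilde\gamma_j=0$ otherwise. This is $O(n)$, and it differs negligibly from $\gamma_j$ when $|j-k|\le\epsilon_1n$. The density of $(U_j,U_{j+1})$ is
$$n(n-1)\binom{n-2}{j-1}u^{j-1}(1-v)^{n-1-j},\qquad u<v.$$
For $u<v$ in $J$ we have $|1-v+ue^{\mathrm i\omega}|^2\le1-2\delta^2(1-\cos\omega)$. The binomial theorem and its derivative then give
$$\Bigl|\sum_j\tilde\gamma_je^{\mathrm i\omega j}\Bigr|\le Cn^3e^{-cn\omega^2}\qquad(|\omega|\le\pi).$$
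By (15), $\Gamma=\sum_jK(j/r)\tilde\gamma_{k+j}+O(1)$. By (5), this sum involves only frequencies between $1/r$ and $2/r$, and the bound follows. *Q.E.D.*

In the remaining proofs, $\varpi(x)=\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. This density vanishes at $\pm1$ and has finite Fisher information.

We repeatedly differentiate in the parameter while holding the sample and the randomization fixed. Then $T_i$ is, up to sign, the probability of a fixed interval. Its derivative is consequently at most $|T_i|$ times the supremum norm of the score of one observation.

–*Proof of (11)*–

*The prior.* Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and strictly decreasing in between. For a dyadic interval $I\subset[0,1)$ put $\chi_I(x)=\chi((x-\inf I)/|I|)$. Let $\psi_{[0,1)}=\chi$. For every other $I$ let $\psi_I=\chi_I-\chi_{I^-}$, where $I^-$ is the parent of $I$. This function vanishes outside $I^-$.

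Choose $h=2^{-j_*}\asymp n^{-1/(2\beta+1)}$. Put $\sigma_0=1$ and $\sigma_j=2^{-(j+j_*)\beta/2}$ for $j\ge1$. Let $F$ have density on $[0,1]$ proportional to $e^W$, where
$$W=\epsilon\sum_{j=0}^{j_*}\sigma_j\sum_{|I|=2^{-j}}\theta_I\psi_I$$
and the $\theta_I$ are independent with density $\varpi$.

At each point at most two functions of each level are nonzero. So the $\beta$-Hölder norm of $W$ is at most $C\epsilon\sum_j\sigma_j2^{j\beta}\le C\epsilon$. Now $g=\text{const}-W\circ Q$ and $Q'=e^g$. Repeated differentiation shows that $F\in\mathcal F$ for a small constant $\epsilon$.

*Integration by parts.* Fix any $1\le l\le p$. Put $M=X_{(k_l)}$ and $\mathcal A=\{M\in J\}$. Since $|Q(u)-u|\le C\epsilon$, the complement of $\mathcal A$ is negligible for small $\epsilon$. Let $I_j$ be the dyadic interval of level $j$ containing $M$, and write $I=I_{j_*}$. For a fixed sample, the derivative
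$$\partial=\sum_{j=0}^{j_*}(\epsilon\sigma_j)^{-1}\frac{\partial}{\partial\theta_{I_j}}$$
satisfies $\partial W=\chi_I$ by telescoping. Integration by parts in $\theta$ gives
$$E\bigl[1_{\mathcal A}\{\partial T_i+T_i(\Xi+\Pi)\}\bigr]=0,\tag{20}$$
where $|\partial T_i|\le|T_i|$ and
$$\Xi=\sum_{j=1}^n\chi_I(X_j)-n\int\chi_I\,dF,\qquad \Pi=\sum_{j=0}^{j_*}(\epsilon\sigma_j)^{-1}\frac{\varpi'}{\varpi}(\theta_{I_j}).$$

*The score of the sample.* Write $\chi_I=1_{(-\infty,M]}+\chi^\circ$, where $|\chi^\circ|\le1_I$. The indicator contributes $k_l-nU_{k_l}=-nZ_l+O(1)$ to $\Xi$. Given $(\theta,M)$, the observations on each side of $M$ are i.i.d. from the corresponding truncation of $F$. On $\mathcal A$, the contribution of $\chi^\circ$ therefore has conditional variance $O(nh)$ and conditional mean $O(1+nh|Z_l|)$. Hence
$$\|(\Xi+nZ_l)1_{\mathcal A}\|_2\le C\sqrt{nh}.$$

*The score of the prior.* The derivative of $F(x)$ in $\theta_{[0,1)}$ is $\epsilon\operatorname{Cov}(1_{\{X\le x\}},\chi(X))$. It is nonnegative, and it is at least $c$ for $x\in J$. Condition on $U_{k_l}$, which is independent of $\theta$, and on all the other coefficients. Then $M=Q(U_{k_l})$ is monotone in $\theta_{[0,1)}$, and its derivative is bounded away from zero while $M\in J$.

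Thus $M$ has a bounded conditional density on $J$. For $j\ge1$ this gives
$$E\Bigl[1_{\mathcal A}\frac{\varpi'}{\varpi}(\theta_{I_j})^2\Bigr]\le C\sum_{|I'|=2^{-j}}|I'|\,E\Bigl[\frac{\varpi'}{\varpi}(\theta_{I'})^2\Bigr]\le C,$$
and the same bound is immediate for $j=0$. Therefore $\|\Pi1_{\mathcal A}\|_2\le C\sum_j\sigma_j^{-1}\le Ch^{-\beta}$.

Since $nh\asymp h^{-2\beta}\asymp\rho_n$, the Cauchy–Schwarz inequality in (20) proves (10) with $d=\rho_n$. *Q.E.D.*

–*Proof of (12), (14)*–

Fix a cell $i$, and let $l$ range over $\{i,i+1\}\cap\{1,\dots,p\}$. Write $Z^\circ=\sum_l\mu_lZ_l$ with $\mu_i=-1$ and $\mu_{i+1}=1$, and put
$$t_l=\sum_{l'}\mu_{l'}\{\min(\lambda_l,\lambda_{l'})-\lambda_l\lambda_{l'}\},\qquad L_l=\frac{\mu_l}{2t_l}.$$
Explicitly, $t_i=-\lambda_im_i$ and $t_{i+1}=(1-\lambda_{i+1})m_i$. So $0<L_l<\infty$, and $L_1=L^*$ when $p=1$.

Let $\eta=n^{-1/4}$, let $\theta/\eta$ have density $\varpi$, and put $x_l=\lambda_l+t_l\theta$. Write $[x]_l$ for the point of $[\lambda_l-\eta,\lambda_l+\eta]$ nearest to $x$. Let $F_\theta$ have density on $[0,1]$ proportional to
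$$\exp\Bigl\{-(1-C_0\eta)\sum_lL_l\bigl|[x]_l-x_l\bigr|\Bigr\}.$$
This density is $1+O(\eta)$, with a constant not depending on $C_0$. For large $C_0$, $g$ therefore has Lipschitz constant at most $\max L_l$, and its oscillation is $O(\eta)$. Thus $F_\theta\in\mathcal F(1,\max L_l)$. For large $n$ it also lies in any given $\mathcal F(\beta,L)$ with $\beta<1$. Moreover $F_\theta(x)=x+O(\eta)$ on $[0,1]$.

The score of one observation is
$$(1-C_0\eta)\sum_l\mu_l\{F_\theta(x_l)-1_{\{x\le x_l\}}\}.$$
At $\theta=0$ the density is constant outside a set of length $O(\eta)$, so $F_0(\lambda_l)=\lambda_l+O(\eta^2)$. By the definition of $t_l$,
$$\frac d{d\theta}F_\theta(x_l)=t_l\{1+O(\eta)\}-\{t_l+O(\eta)\}=O(\eta).$$
Hence $F_\theta(x_l)=\lambda_l+O(n^{-1/2})$.

For nonrandom $u=\lambda_l+O(n^{-1/2})$, we use the following $L^2$ form of Bahadur's representation [2]:
$$\|nu-\#\{j:U_j\le u\}-nZ_l\|_2\le Cn^{1/4}.$$
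To see it, condition on $U_{k_l}$ and discard the negligible event $U_{k_l}\notin J$. The count between $U_{k_l}$ and $u$ is then binomial with mean $n|u-U_{k_l}|\{1+O(|Z_l|+n^{-1})\}$, and its expected variance is $O(\sqrt n)$.

It follows that the score of the sample is $nZ^\circ+O_{L^2}(n^{1/4})$. The score of the prior is $O_{L^2}(1/\eta)$, and $|\partial_\theta T^\circ|\le C|T|$. Integration by parts in $\theta$ gives (14). For $p=1$ we have $|T^\circ|=|T|$, so (14) is (10) with $d=\sqrt n$. *Q.E.D.*

–*Proof of (13)*–

We drop the subscripts of $Z_1$, $T_1$ and $k_1$. Let $\sigma^2=\lambda(1-\lambda)$, let $\phi$ be the $N(0,\sigma^2)$ density, and put $\ell(x)=x(\lambda-1_{\{x\le0\}})/\sigma^2$. Then $e^{-\ell}$ is the asymmetric Laplace density. We modify its peak so that the score, averaged over the nearly normal posterior, is close to a step function.

*The modification.* Fix $0<\epsilon<\min\{1/20,(1-\beta)/2\}$, and put $A=n^\epsilon$ and $\Omega=\sqrt{\epsilon\log n}$. Let $\zeta_0:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define the even function $B$ by its Fourier transform,
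$$\hat B(\omega)=\omega^{-2}\bigl(e^{\sigma^2\omega^2/2}-1\bigr)\zeta_0(\omega/\Omega).$$
The exponential is at most $\sqrt A$ on the support, so every Schwartz seminorm of $B$ is $O(A)$. Put
$$s(z)=\lambda-1_{\{z\le0\}}-B'(z),\qquad e(z)=(s*\phi)(z)-\lambda+1_{\{z\le0\}}.$$
The function $e$ is odd away from $0$, and $\mathrm i\omega\hat e(\omega)=-(1-\hat\phi(\omega))(1-\zeta_0(\omega/\Omega))$. Using Plancherel's theorem for the last bound, we get
$$\int e=0,\qquad |e(z)|\le CA(1+|z|)^{-3},\qquad \int e^2\le1/\Omega.\tag{21}$$

*The prior.* Let $P$ be the distribution function with density proportional to
$$\exp\{-\ell(x)+\sigma^{-2}n^{-1/2}B(\sqrt n\,x)\}.$$
Then $P'$ is bounded, $P'(x)=1+O(|x|+An^{-1/2})$, and $P(0)=\lambda+O(A/n)$.

Let $\eta$ be a small constant and let $\theta/\eta$ have density $\varpi$. Draw $Y_j$ from $P(\cdot-\theta)$ and observe $X_j=\int_{-\infty}^{Y_j}e^{-\ell}$. The law $F$ of $X_j$ has $F(\lambda)=\lambda+O(\eta)$. With $y=\theta+P^{-1}(u)$, its function $g$ is
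$$g(u)=\text{const}+\{\ell(y-\theta)-\ell(y)\}-\sigma^{-2}n^{-1/2}B(\sqrt n(y-\theta)).$$
On $J$, the term in braces is $O(\eta)$ with Lipschitz constant $O(1)$. The last term is $O(An^{-1/2})$ with Lipschitz constant $O(A)$. The $\beta$-Hölder constant of $g$ is thus at most $C\eta^{1-\beta}+CAn^{-(1-\beta)/2}$, which is at most $L$ for small $\eta$.

A known increasing transformation does not alter $Z$ or $T$, so we work with the $Y_j$. Put
$$t=\sqrt n(\theta-Y_{(k)}),\qquad z_j=\sqrt n(Y_j-Y_{(k)}),\qquad W(x)=x+n^{-1/2}\sum_js(z_j-x).$$
The function $W$ depends only on the sample. The derivative of the log-likelihood in $t$ is $\{W(t)-t\}/\sigma^2$. Since $U_k=P(-t/\sqrt n)$, the event $|t|>A$ is negligible, and outside it
$$nZ=-\sqrt n\,t+O(A^2).\tag{22}$$
On negligible events we use the crude bounds $\|t\|_4\le Cn$ and $|W(x)|\le|x|+CA\sqrt n$.

*Two bounds on $W$.* Condition on $(\theta,Y_{(k)})$ with $|t|\le A$. The nonzero $z_j$ consist of $k-1$ i.i.d. negative variables and, independently, $n-k$ i.i.d. positive variables. The sum of their densities is at most $C\sqrt n$, and it equals $\sqrt n+O(A+|z|)$ at $z$.

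By (21), $\sum_je(z_j)$ has conditional mean $O(A^2)$ and conditional variance $O(\sqrt n/\Omega)$. Hence
$$\bar W:=\int W\phi=n^{-1/2}\Bigl\{n\lambda-k+\sum_je(z_j)\Bigr\}\quad\text{satisfies}\quad\|\bar W\|_2\le Cn^{-1/4}\Omega^{-1/2}.\tag{23}$$

Next let $\Delta(z)=\#\{j:z_j\le z\}-k-\sqrt nz$. Since $\int B'=0$,
$$\sqrt n\,W(x)=n\lambda-k-\Delta(x)+\int B''(z-x)\Delta(z)\,dz.$$
For $|z|\le2A$, $\Delta(z)$ is a shifted binomial variable, up to sign, with conditional mean $O(A^2)$ and variance $O(A\sqrt n)$. Apply Bernstein's inequality on a grid of mesh $n^{-1/2}$, and use monotonicity of the counts between grid points. This shows that the event
$$\mathcal E=\Bigl\{\sup_{|z|\le2A}|\Delta(z)|\le An^{1/4}\Bigr\},$$
which depends only on the sample, has negligible complement.

For $|x|\le A$, the part of the integral over $|z|>2A$ is negligible by the rapid decay of $B''$. Therefore $W_0(x)=W(x)1_{\{|x|\le A\}}1_{\mathcal E}$ satisfies
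$$\sup|W_0|\le CA^2n^{-1/4}.$$
With $\bar W_0=\int W_0\phi$, both $\|W(t)-W_0(t)\|_2$ and $\|\bar W-\bar W_0\|_2$ are negligible.

*Two integrations by parts.* Let $\psi$ be a uniformly bounded, locally Lipschitz function that may depend on the sample. We have $|\partial_tT|\le CAn^{-1/2}|T|$, and the score of the prior with respect to $t$ is $O_{L^2}(n^{-1/2})$. Integration by parts gives
$$E\bigl[T\{\sigma^2\psi'(t)+(W(t)-t)\psi(t)\}\bigr]=O(An^{-1/2})\sup|\psi|\,\|T\|_2.\tag{24}$$
First take $\psi=1$. This yields
$$E[Tt]=E[TW_0(t)]+O(An^{-1/2})\|T\|_2.$$
Then take
$$\psi(x)=\frac1{\sigma^2\phi(x)}\int_{-\infty}^x(W_0-\bar W_0)\phi .$$
This function solves Stein's equation $\sigma^2\psi'-x\psi=W_0-\bar W_0$, and $\sup|\psi|\le C\sup|W_0|$ (see [3, Lemma 2.4]). Now (24) yields
$$E[T\{W_0(t)-\bar W_0\}]=O(A^4n^{-1/2})\|T\|_2.$$
Combining these two identities with (22) and (23), we obtain
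$$n|E[ZT]|\le C\bigl(n^{1/4}\Omega^{-1/2}+A^4\bigr)\|T\|_2\le C(n/\log n)^{1/4}\|T\|_2 .$$
This is (10) with $d=\sqrt{n/\log n}$. *Q.E.D.*
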